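# Explore-then-Linearize: square-root regret in latent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent MDP, every episode is played in one of $M$ unknown MDPs, and the learner is never told which. For fixed $M$, a near-optimal policy can be learned from polynomially many episodes. However, the known method collects its data without regard to reward, and gives no regret bound below $T^{2/3}$. Kwon, Mannor, Caramanis and Efroni asked whether regret $\mathrm{poly}^M\sqrt T$ is possible.

We give an algorithm whose regret on every latent MDP is $\tilde O\big(n^{O(M)}(\sqrt T+\alpha^{-3})\big)$. Here $n$ is the size of the problem and $\alpha$ is the smallest nonzero reachability of a context-state pair. The leading term has the requested form, and no separation or identifiability is assumed. With equal weights and either shared or deterministic transitions, the regret is $\tilde O(n^{O(M)}\sqrt T)$ with no further term. For two contexts, a second algorithm attains $\tilde O(\mathrm{poly}(n)\sqrt T)$ uniformly over all instances. For $M\ge3$, we leave open whether the additive term can always be removed.

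## 1 Introduction

A latent Markov decision process (LMDP) models a population of $M$ types, such as users or patients. At the start of an episode a type, called the *context*, is drawn at random. It determines the transitions and rewards for the whole episode and stays hidden. A good policy must infer the context while acting, so it depends on the entire history.

Early work identified the context by clustering long trajectories [BL13, HDM15], which requires well separated MDPs. Without separation, Kwon et al. [KECM21a] proved that $\Omega((SA/M)^M/\epsilon^2)$ episodes are needed to find an $\epsilon$-optimal policy, where $S$ and $A$ are the numbers of states and actions. Upper bounds that are polynomial for fixed $M$ came first for contexts with shared transitions [KECM21b, KECM23], and then for general LMDPs [KMCE24].

These upper bounds concern the final policy, and not the reward lost while learning. The method for general LMDPs cuts policies into segments and splices them together. A splice of two excellent history-dependent policies can be very poor, so each exploratory episode may cost a constant. Even with the optimal rate $1/\epsilon^2$, exploring and then committing gives regret $T^{2/3}$. This led [KMCE24, Section 7] to ask: "is there an algorithm with provable $\mathrm{poly}(S,A)^M\cdot\sqrt T$ regret for the general LMDP setting?"

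## 2 Original contribution

We answer this question in leading order for every $M$, and completely for $M=2$. As in [KMCE24], the polynomial also depends on the horizon.

Our main algorithm, *Explore-then-Linearize* (ETL), spends about $\sqrt T$ episodes on reward-free exploration. This produces a model with error $\epsilon\approx T^{-1/4}$, far too large for planning. ETL uses the model only to construct features. We prove that the true value of every history-dependent policy is linear in these $n^{O(M)}$ features, up to an error of higher order in $\epsilon$ (Theorem 2). What remains is a linear bandit, which can be solved without splicing.

The linearization cannot come from a Taylor expansion in the parameters. Two LMDPs can have very different parameters and identical trajectory laws. We expand in *defects* instead, which are signed experiments that vanish in every context of the estimated model. A single defect can be large in a true context. The main lemma shows that a product of $M$ consecutive defects is small in every true context, once weighted by the probability of getting to it.

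Theorem 3 gives two regret bounds for ETL, which needs no instance parameter as input. The first is $n^{O(M)}\sqrt T$ plus a term bounded independently of $T$. The second has no additive term, and depends on how unevenly the contexts can reach a state. Both statements are up to a logarithm.

For two contexts we remove all instance parameters (Theorem 4). The proof shows that the posterior of any accurate model can be approximated in a fixed space of polynomial dimension.

## 3 Related Work

L-UCRL [KECM21a] and the algorithms of [ZWD23] have $\sqrt T$ regret when the context is revealed after each episode. Separation assumptions serve a similar purpose, since they allow the context to be inferred [BL13, HDM15, CDGR24]. ETL never observes the context and need not be able to infer it.

Optimistic maximum likelihood [LCSJ22] has $\sqrt T$ regret in POMDPs whose one-step observation law determines the distribution of the hidden state. General LMDPs lack this property. If several steps are needed to reveal the state, polynomial sample complexity is still possible, but regret with a polynomial coefficient is at least of order $T^{2/3}$ [CWX+23]. Thus $\sqrt T$ regret does not follow from learnability.

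Moment matching [KECM21b, KECM23] finds a near-optimal policy in *reward-mixing* MDPs, where the contexts share their transitions. For equal weights, ETL gives a uniform $\sqrt T$ regret bound in this model.

LMDP-OMLE [KMCE24] is the closest work. Our exploration phase uses its loop: add a memoryless policy on which two plausible models disagree, then play all splices. The reduction to memoryless policies and the idea of doubling a hidden coverage quantity also come from there, and the first bound in Theorem 1 is essentially theirs. We prove Theorem 1 in full because we also need its second, local bound. The linearization and the regret bounds are new.

Several tools are borrowed. Barycentric spanners are from [AK08], and bases of histories were used to learn hidden Markov models in [MKKZ23, LM25]. Iterating an expansion in local errors is a form of Richardson iteration, as used for random walks in [AKM+20]. Lemma 2 rests on the Carathéodory step that removes a component from a mixture, used for product mixtures in [CM19]. Elimination under unknown misspecification follows [LSW20]. The counting in Theorem 4 is an eluder argument [RV13].

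## 4 Background

An LMDP $\theta$ has $S$ states, $A$ actions, a finite reward set $\mathcal R\subset[0,1]$ and a horizon $H$. Its parameters are weights $w_1,\dots,w_M$ and kernels $P_{m,t}(r,s'\mid s,a)$. Each episode draws an independent hidden context $m\sim w$ and starts from a fixed state. A random initial state is covered by adding one step. Put
$$n=4MHS^2A|\mathcal R| .$$
Constants in $O(\cdot)$ are absolute.

Policies may be randomized and history-dependent. A policy is *memoryless* if it uses only the current time and state. We write $\mathbb P^\pi_\theta$ for the law of a trajectory, and $V^\pi_\theta\in[0,1]$ for the expected total reward divided by $H$. The true model is $\theta^*$, and $V^\pi=V^\pi_{\theta^*}$. The regret over $T\ge2$ episodes is
$$\mathrm{Reg}(T)=\sum_{k=1}^T\big(\max_\pi V^\pi-V^{\pi_k}\big).$$
The maximum is attained in the finite set $\Pi$ of deterministic history-dependent policies. The learner knows $M$, $H$, $T$ and the three alphabets.

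Trajectories are paths in a layered graph. Its nodes are the time-state pairs, with a single root $o$ and a single sink $\bot$ after step $H$. An edge specifies a node, an action, a reward and the next node. There are at most $2HS$ nodes and $n/(4M)$ edges.

Let $P_m(e)$ be the probability of edge $e$ in context $m$, given its initial node and its action. For a path $\tau$, put $L_m(\tau)=\prod_{e\in\tau}P_m(e)$. Let $\pi(\tau)$ be the probability that $\pi$ chooses the actions of $\tau$ when shown its observations. Then
$$\mathbb P^\pi_\theta(\tau)=\pi(\tau)f_\theta(\tau),\qquad f_\theta(\tau)=\sum_m w_mL_m(\tau).$$

The *reachabilities* of a node $u$ are
$$\rho_m(u)=\max_\pi\Pr{}^\pi_\theta(\text{the context is } m \text{ and } u\text{ is visited}),\qquad \bar\rho(u)=\max_\pi\Pr{}^\pi_\theta(u\text{ is visited}).$$
The *minimal reachability* and the *mismatch* of the model are
$$\alpha=\min_{\rho_m(u)>0}\rho_m(u),\qquad \kappa=\max_{\rho_m(u)>0}\frac{\bar\rho(u)}{\rho_m(u)} .$$
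Unreachable pairs are excluded, so $1\le\kappa\le1/\alpha<\infty$ in every LMDP. These quantities refer to $\theta^*$ unless a subscript indicates another model.

We compare models on the trajectories that pass through a node:
$$D^u_\pi(\theta,\theta')=\sum_{\tau\ni u}\big|\mathbb P^\pi_\theta(\tau)-\mathbb P^\pi_{\theta'}(\tau)\big|,\qquad D^u=\max_\pi D^u_\pi,\qquad D_\pi=D^o_\pi .$$
Let $\mathrm{Hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $\mathrm{Hel}^2\le\|P-Q\|_1\le2\,\mathrm{Hel}$. If $\mathrm{Hel}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\le\eta$, then Cauchy–Schwarz gives
$$D^u_\pi(\theta,\theta')\le2\eta\sqrt{\bar\rho_\theta(u)}+\eta^2. \tag{1}$$

We use two standard facts.

**Fact 1 (spanners [AK08]).** A compact set $Z\subset\mathbb R^d$ contains a basis of its span in which every element of $Z$ has coefficients in $[-1,1]$. Any basis of maximal absolute determinant has this property.

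**Fact 2 (estimation).** For any policy $\pi$, one can estimate $\mathbb P^\pi_{\theta^*}$ within Hellinger distance $\eta/2$, with probability $1-\delta$, from $O(n\eta^{-2}\log(n/\eta\delta))$ episodes of $\pi$.

Indeed, given $Q\ge2$ candidate laws $P_i$ and $N$ samples from $P$, there is an estimator with $\mathrm{Hel}^2(\hat P,P)=O\big(\min_i\mathrm{Hel}^2(P_i,P)+\log(Q/\delta)/N\big)$ with probability $1-\delta$ [Bir06, BBS17]. Take as candidates the LMDPs whose parameters are multiples of $1/k$. There are at most $(k+1)^n$ of them, and one has a trajectory law within $n^2/k$ of the truth in $\ell_1$. Choosing $k$ of order $n^2/\eta^2$ gives Fact 2.

## 5 Results

All proofs are in Appendix A.

### 5.1 The exploration phase

Let $\Psi$ be a set of memoryless policies. A *splice* of $\Psi$ divides the horizon into at most $2M+1$ intervals. On each interval it either follows a member of $\Psi$ or plays a fixed action. For an accuracy $\eta\in(0,1]$, define
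$$\lambda_\theta(u)=\min\Big\{1,\sqrt{\kappa_\theta\,\bar\rho_\theta(u)}\Big\},\qquad \mathrm{tol}_\theta(u)=n^{5M}\eta\,\big(\lambda_\theta(u)+\eta\big).$$

**Algorithm 1: Explore$(\eta,\delta)$**

Start with $\Psi$ containing only the uniformly random policy. Repeat at most $n^4$ times:

1. Estimate the trajectory law of every splice of $\Psi$ within Hellinger distance $\eta/2$, dividing the failure probability $\delta$ among all estimates.
2. Let $\Theta$ be the set of $M$-context LMDPs whose laws are within $\eta/2$ of all these estimates.
3. Look for $\theta,\theta'\in\Theta$, a node $u$ and a deterministic memoryless $\pi$ with $D^u_\pi(\theta,\theta')>\mathrm{tol}_\theta(u)+\mathrm{tol}_{\theta'}(u)$.
4. If they exist, add $\pi$ to $\Psi$. Otherwise return some $\hat\theta\in\Theta$ with $\kappa_{\hat\theta}\le2\inf_{\theta\in\Theta}\kappa_\theta$.

If $\Theta$ is empty or the rounds run out, return an arbitrary model.

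**Theorem 1.** *Algorithm 1 uses $n^{O(M)}\eta^{-2}\log(2/\eta\delta)$ episodes. Put $\epsilon=n^{9M}\eta$. With probability at least $1-\delta$, every node $u$ satisfies*
$$D^u(\hat\theta,\theta^*)\le\min\Big\{\epsilon,\ \epsilon\sqrt{\kappa\bar\rho(u)}+\kappa\epsilon^2\Big\}. \tag{2}$$

The second bound says that the error shrinks on parts of the state space that are hard to reach.

### 5.2 The improvement phase

Planning in $\hat\theta$ could lose order $\epsilon$ per episode. The next theorem shows that $\hat\theta$ also determines a linear space that contains the true value function much more accurately.

**Theorem 2.** *Every $M$-context LMDP $\hat\theta$ determines a map $\phi:\Pi\to\mathbb R^d$, with $d\le n^{4M}$, having the following property. If $\theta^*$ satisfies (2) at every node, then some $y\in\mathbb R^d$ satisfies*
$$\max_{\pi\in\Pi}\big|V^\pi-\langle\phi(\pi),y\rangle\big|\le n^{O(M)}\min\Big\{\kappa^3\epsilon^2,\ \max_{\rho_m(u)>0}\min\Big\{\rho_m(u),\frac{\epsilon^4}{\rho_m(u)^3}\Big\}\Big\}.$$

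We exploit this through elimination. An *evaluator* receives a set $\Pi'\subseteq\Pi$ and an accuracy $\varepsilon$. It plays only members of $\Pi'$ and returns an estimate $\hat V(\pi)$ for every $\pi\in\Pi'$.

**Algorithm 2: Eliminate**

1. Set $\Pi_1=\Pi$ and $J=\lceil\frac12\log_2T\rceil$.
2. For $j=1,\dots,J$, call the evaluator on $\Pi_j$ with accuracy $\varepsilon_j=2^{-j}$, and set
$$\Pi_{j+1}=\Big\{\pi\in\Pi_j:\hat V(\pi)\ge\max_{\Pi_j}\hat V-2\varepsilon_j\Big\}.$$
3. Play any member of $\Pi_{J+1}$ in the remaining episodes.

The *linear evaluator* selects policies whose features form a spanner of $\phi(\Pi')$. It estimates their values within $\varepsilon/d$ by playing them, and extends the estimates linearly.

ETL runs Algorithm 1 with $\eta=T^{-1/4}$, constructs $\phi$ from $\hat\theta$, and runs Algorithm 2 with the linear evaluator. It stops when $T$ episodes have been played.

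**Theorem 3.** *For every LMDP with $M$ contexts, with probability at least $1-\delta$, ETL satisfies*
$$\mathrm{Reg}(T)\le n^{O(M)}\log(T/\delta)\,\Big(\sqrt T+\min\big\{\kappa^3\sqrt T,\ \mathcal B_T\big\}\Big),$$
*where*
$$\mathcal B_T=\max_{\rho_m(u)>0}\min\big\{T\rho_m(u),\ \rho_m(u)^{-3}\big\}\le\alpha^{-3}.$$

Suppose that the weights are equal. If the contexts share their transitions, then $\rho_m(u)=\bar\rho(u)/M$, however rare $u$ is. If each context has deterministic transitions, then $\rho_m(u)\in\{0,1/M\}$. In both cases $\kappa\le M$ for arbitrary reward distributions, and so
$$\mathrm{Reg}(T)\le n^{O(M)}\sqrt T\log(T/\delta).$$

The lower bound of [KECM21a] uses equal weights and deterministic transitions. By online-to-batch conversion, the exponent $O(M)$ therefore cannot be replaced by $o(M)$.

### 5.3 Two contexts

For $M=2$ no exploration phase is needed. The *disagreement evaluator* sets $\eta=\varepsilon/(416n^2H^2)$ and starts with the set $\Theta$ of all two-context LMDPs.

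While some $\pi\in\Pi'$ and $\theta,\theta'\in\Theta$ have $D_\pi(\theta,\theta')>\varepsilon$, it estimates $\mathbb P^\pi_{\theta^*}$ within Hellinger distance $\eta/2$. It then discards the models whose law under $\pi$ is farther than $\eta/2$ from the estimate. When no such disagreement remains, it returns the values of any surviving model.

**Theorem 4.** *For every LMDP with two contexts, with probability at least $1-\delta$, Algorithm 2 with the disagreement evaluator satisfies*
$$\mathrm{Reg}(T)\le n^{O(1)}\sqrt T\log^2(T/\delta).$$

## 6 Limitations and future work

For $M\ge3$ we do not prove a $\sqrt T$ bound that is uniform over all LMDPs. Theorem 3 misses that form only when $\kappa$ is large and some reachability lies between $T^{-1/2}$ and $T^{-1/6}$. Since $\alpha$ can be arbitrarily small, the worst case of the theorem at a given $T$ is of order $T^{3/4}$. Exploring and then committing, with regret $T^{2/3}$, remains the best uniform guarantee we know in that case.

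The algorithms search over models and policies, and we make no claim of computational efficiency. We have not optimized the constant in the exponent. The size of the reward alphabet appears in the base $n$, and it would be useful to replace it by a measure of the complexity of the model class.

## Appendix A: Proofs of Theorems

### A.1 Tests and defects

A *test* from $v$ to $v'$ is a real function on the paths from $v$ to $v'$. We identify a path with its indicator, and extend concatenation bilinearly. We extend $L_m$ linearly and write $L(p)=(L_m(p))_m$. Products of vectors are coordinatewise, so $L(pq)=L(p)L(q)$. For a test starting at the root, $f_\theta(p)=\langle w,L(p)\rangle$.

A policy $\pi$ started at $v$ *dominates* $p$ if $|p(\tau)|\le\pi(\tau)$ for all $\tau$. Let $\|p\|$ be the least $c$ such that $|p|\le c\pi$ for some policy. This is a norm, because policies can be mixed. A *unit test* has norm at most one. Three properties follow from the definitions.

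- **(T1)** $\|pq\|\le\|p\|\,\|q\|$.
- **(T2)** Let $W_m(v,u)$ be the largest probability of going from $v$ to $u$ in context $m$. If $p$ starts at $v$ and all its paths visit $u$, then $|L_m(p)|\le\|p\|W_m(v,u)$. In particular, $|L_m(p)|\le\|p\|$.
- **(T3)** If $p$ starts at the root, is dominated by $\pi$, and all its paths visit $u$, then $|f_\theta(p)-f_{\theta'}(p)|\le D^u_\pi(\theta,\theta')$. Equality holds for some such test ending at $\bot$.

Let $\Gamma_u$ be the subgraph obtained by deleting the other nodes in the layer of $u$. A test is *in* a subgraph if it is supported on paths of that subgraph.

Fix a subgraph $\Gamma$ and at most $M$ *reference* contexts, with likelihood vector $L$. A *frame* makes the following choices for each pair of nodes $v,v'$.

First, choose unit tests $q_i$ from $v$ to $v'$ in $\Gamma$ whose vectors form a spanner for the vectors of all such tests. Every test $p$ from $v$ to $v'$ in $\Gamma$ then has unique coefficients with
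$$L(p)=\sum_i c_i(p)L(q_i),\qquad |c_i(p)|\le\|p\|.$$
Second, choose *basis tests* $b_i$ from $v$ to $v'$ with $L(b_i)=L(q_i)$. They need not be in $\Gamma$. Unless stated otherwise, $b_i=q_i$. When $v=v'$, both choices are the empty path.

Let $b_i$ go from $v$ to $v'$, and let $e$ be an edge of $\Gamma$ from $v'$ to $v''$. If $b'_j$ are the basis tests from $v$ to $v''$, the corresponding *defect* is
$$g_{i,e}=b_ie-\sum_jc_j(q_ie)\,b'_j .$$
It satisfies $L(g_{i,e})=0$. At most $n/4$ defects start at any node.

**Lemma 1.** *Every unit test $p$ in $\Gamma$ from $v$ to $\bot$ can be written as*
$$p=\sum_ic_i(p)\,b_i+\sum_g g\,p_g, \tag{3}$$
*where $g$ ranges over the defects starting at $v$ and each $p_g$ is a unit test in $\Gamma$. Consequently, for every $K\ge1$,*
$$p=\sum_\omega\psi_\omega(p)\,\omega+\sum_{g_1,\dots,g_K}g_1\cdots g_K\,p_{g_1,\dots,g_K}. \tag{4}$$
*Here $\omega$ ranges over the products of fewer than $K$ consecutive defects followed by a basis test ending at $\bot$. Each sum has at most $n^K$ terms, $|\psi_\omega(p)|\le1$, and each $p_{g_1,\dots,g_K}$ is a unit test in $\Gamma$.*

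*Proof.* For a path $\sigma$ in $\Gamma$ starting at $v$, put $[\sigma]=\sum_ic_i(\sigma)b_i$. Since $L(\sigma e)=\sum_ic_i(\sigma)L(q_ie)$, uniqueness of coefficients gives
$$[\sigma]e-[\sigma e]=\sum_ic_i(\sigma)\,g_{i,e}.$$
Telescoping along a path $\tau$, we get
$$\tau-[\tau]=\sum_{\tau=\sigma e\sigma'}\big([\sigma]e-[\sigma e]\big)\sigma' .$$
Multiply by $p(\tau)$ and sum over $\tau$. This gives (3), with
$$p_{g_{i,e}}(\sigma')=\sum_\sigma c_i(\sigma)\,p(\sigma e\sigma').$$

Let $\pi$ dominate $p$. The test $p(\sigma e\,\cdot)$ has norm at most $\pi(\sigma)$, as the continuation of $\pi$ after $\sigma e$ shows. Hence $\|p_{g_{i,e}}\|\le\sum_\sigma\pi(\sigma)|c_i(\sigma)|$. This sum is the $i$-th coefficient of the unit test $\sigma\mapsto\pi(\sigma)\operatorname{sign}c_i(\sigma)$, so it is at most one.

Applying (3) repeatedly to the tests $p_g$ gives (4). $\square$

The next lemma is where we use that mixture weights are nonnegative.

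**Lemma 2.** *Let $\beta\ge0$ be a vector with at most $k$ nonzero coordinates. Let $x_1,\dots,x_{k+1}$ and $y_1,\dots,y_k$ be vectors with $|x_i|\le y_i$ for $i\le k$. For each $j\le k$, let $\Lambda_j\ge0$ bound $|x_{j+1}\cdots x_{k+1}|$ on the support of $\beta y_1\cdots y_j$. Suppose that*
$$\Lambda_j\,\big|\langle\beta,z_1\cdots z_{j-1}x_j\rangle\big|\le\zeta\qquad\text{for all }j\le k\text{ and all }z_i\in\{x_i,y_i\}.$$
*Then $\|\beta x_1\cdots x_{k+1}\|_1\le2^k\zeta$.*

*Proof.* We use induction on $k$. If $k=0$, then $\beta=0$. Otherwise put $\gamma=\beta x_1$ and $\bar\gamma=\beta y_1$.

If the nonzero coordinates of $\gamma$ all have the same sign, then $\|\gamma\|_1=|\langle\beta,x_1\rangle|$. The norm to be bounded is then at most $\Lambda_1\|\gamma\|_1\le\zeta$.

If both signs occur, let $s=\max_m(-\gamma_m/\bar\gamma_m)$ and $t=\max_m(\gamma_m/\bar\gamma_m)$, with maxima over the support of $\bar\gamma$. Both numbers lie in $(0,1]$. The vectors
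$$\beta^+=s\bar\gamma+\gamma,\qquad\beta^-=t\bar\gamma-\gamma$$
are nonnegative, and their supports are strictly contained in that of $\bar\gamma$. Each satisfies the hypothesis for $x_2,\dots,x_{k+1}$, with the same $\Lambda_j$ and with $2\zeta$ in place of $\zeta$. Finally,
$$\gamma=\frac{t\beta^+-s\beta^-}{s+t}.$$
The induction hypothesis and the triangle inequality finish the proof. $\square$

**Lemma 3.** *Let $\theta$ have $M$ contexts, and let $u$ be a node. Consider a product $\ell g_1\cdots g_Mp$ of tests in $\Gamma_u$, going from the root to $u$ or to a later node. Assume that $\ell\ge0$ and $p$ are unit tests. Let $\bar g_j\ge|g_j|$ be tests in $\Gamma_u$ of norm at most $B$, where $B\ge1$.*

*Let $u_j$ be the endpoint of $g_j$, and let $v_j$ be the earlier of $u_j$ and $u$. Suppose that for some $a_0,a_1\ge0$,*
$$|f_\theta(\ell z_1\cdots z_{j-1}g_j)|\le a_1\sqrt{\bar\rho_\theta(v_j)}+a_0\qquad\text{for all }j\le M\text{ and all }z_i\in\{g_i,\bar g_i\}.$$
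*Then, in the model $\theta$,*
$$\sum_mw_m|L_m(\ell g_1\cdots g_Mp)|\le(2B)^M\big(a_1\lambda_\theta(u)+a_0\big).$$

*Proof.* All quantities refer to $\theta$. Apply Lemma 2 with $k=M$, $\beta=wL(\ell)$, $x_j=L(g_j)$, $y_j=L(\bar g_j)$ and $x_{M+1}=L(p)$. We check its hypothesis with $\zeta=B^M(a_1\lambda_\theta(u)+a_0)$.

If $v_j=u$, take $\Lambda_j=B^M$ and use $\sqrt{\bar\rho(u)}\le\lambda_\theta(u)$.

Otherwise $u_j$ precedes $u$. Every $m$ in the support of $\beta y_1\cdots y_j$ has $\rho_m(u_j)>0$. If there is no such $m$, take $\Lambda_j=0$. For any such $m$,
$$\rho_m(u_j)\,W_m(u_j,u)\le\rho_m(u)\le\bar\rho(u).$$
By (T2) and the definition of $\kappa$, we may take $\Lambda_j=B^M\min\{1,\kappa\bar\rho(u)/\bar\rho(u_j)\}$. Since $\min\{1,x\}\le\sqrt x$, we have $\Lambda_j\sqrt{\bar\rho(u_j)}\le B^M\lambda_\theta(u)$, as required. $\square$

**Lemma 4.** *For $M$-context models $\theta,\theta'$ and every node $u$,*
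$$D^u(\theta,\theta')\le n^{2M}\max_\pi D^u_\pi(\theta,\theta'),$$
*where the maximum is over deterministic memoryless policies.*

*Proof.* List all $2M$ contexts together. For $\gamma\in\mathbb R^{2M}$, let $U_v(\gamma)$ be the maximum of $|\langle\gamma,L(p)\rangle|$ over unit tests in $\Gamma_u$ from $v$ to $\bot$. Let $U'_v(\gamma)$ be the maximum over those dominated by a deterministic memoryless policy. We prove $U_v(\gamma)\le n^kU'_v(\gamma)$ by induction on the size $k$ of the support of $\gamma$. The case $k=0$ is trivial.

Choose $m$ in the support, and take a frame in $\Gamma_u$ with this single reference context. In one MDP, a deterministic memoryless policy maximizes the probability of reaching a node within $\Gamma_u$. So each basis test can be chosen to be dominated by such a policy.

A defect now has the form $g=be-cb'$, with $|c|\le1$. The vector $\gamma L(g)$ has smaller support than $\gamma$. Concatenations of memoryless policies are memoryless, so $U'_{v'}(\gamma L(g))\le2U'_v(\gamma)$ at the endpoint $v'$ of $g$. By (3) and induction,
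$$U_v(\gamma)\le\Big(1+\frac n4\cdot2n^{k-1}\Big)U'_v(\gamma)\le n^kU'_v(\gamma).$$
Take $v=o$ and $\gamma=(w,-w')$, and use (T3). $\square$

### A.2 Proof of Theorem 1

There are at most $n^4$ rounds, each with $n^{O(M)}$ splices. Fact 2 gives the episode bound. With probability $1-\delta$ all estimates are accurate, and we work on this event. Then $\theta^*\in\Theta$, and every $\theta\in\Theta$ is within Hellinger distance $\eta$ of $\theta^*$ under every current splice.

*A potential.* Fix nodes $u,v,v'$. Let $Z_\Psi$ be the set of true vectors $L^*(p)$ of tests from $v$ to $v'$ in $\Gamma_u$ that are dominated by a member of $\Psi$.

Every unit test is at most $A^H$ times the uniform policy in absolute value. Hence the span of $Z_\Psi$ never changes, and $Z_\Psi$ stays inside $A^H$ times the initial set. Define the *volume* of the triple $(u,v,v')$ as the largest absolute determinant of a basis from $Z_\Psi$, computed in this span. We ignore triples whose span is zero.

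Each volume grows by a factor of at most $A^{HM}$ in total. So at most $(2HS)^3MH\log_2A<n^4$ additions to $\Psi$ can more than double some volume.

*Policies that double no volume.* Let $\pi$ be deterministic and memoryless, and suppose that adding it would multiply each volume by at most two. We claim that
$$D^u_\pi(\theta,\theta^*)\le\mathrm{tol}_\theta(u)\qquad\text{for all }\theta\in\Theta\text{ and all }u. \tag{5}$$

Fix $u$. Take a frame with reference $\theta^*$, on the subgraph of $\Gamma_u$ formed by the edges that $\pi$ uses. Its tests $q_i$ are dominated by $\pi$. By Cramer's rule, $L^*(q_i)$ is a combination of at most $M$ elements of $Z_\Psi$, with coefficients in $[-2,2]$. Let $b_i$ be the corresponding combination of tests.

Call a test in $\Gamma_u$ a *piece* if it is dominated by a member of $\Psi$, or if it is such a test followed by one edge. Every basis test and every defect is a combination of pieces with total absolute coefficient at most $B=4M^2$. Obtain $\bar g$ from a defect $g$ by taking the absolute value of each coefficient and of each piece. Then $\bar g\ge|g|$ and $\|\bar g\|\le B$.

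A product of at most $M$ pieces starting at the root is dominated by a splice. Let $q$ be a product, starting at the root, of at most $M$ factors of the forms $g$, $\bar g$ or $b_i$. Let $v$ be the earlier of its endpoint and $u$. By (T3) and (1),
$$|f_\theta(q)-f_{\theta^*}(q)|\le B^M\Big(2\eta\sqrt{\bar\rho_\theta(v)}+\eta^2\Big). \tag{6}$$

Take a test attaining $D^u_\pi(\theta,\theta^*)$ in (T3), and expand it by (4) with $K=M$. The terms of the first sum are controlled by (6), with $v=u$.

Every product containing a defect vanishes under $\theta^*$. Thus the terms of the second sum vanish under $\theta^*$, and (6) verifies the hypothesis of Lemma 3 for $\theta$, with $\ell$ the empty path. Adding the two sums,
$$D^u_\pi(\theta,\theta^*)\le n^M\big(B^M+(2B^2)^M\big)\big(2\eta\lambda_\theta(u)+\eta^2\big).$$
Since $B\le n^2/4$, this proves (5).

*Termination and accuracy.* By (5) and the triangle inequality, every policy added in step 4 more than doubles some volume. The algorithm therefore returns before the rounds run out.

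Put $x=D^u(\hat\theta,\theta^*)$ and $C=n^{7M}$. The stopping rule and Lemma 4 give
$$x\le C\eta\big(\lambda_{\hat\theta}(u)+\lambda_{\theta^*}(u)+2\eta\big).$$
In particular, $x\le4C\eta\le\epsilon$.

Moreover, $\kappa_{\hat\theta}\le2\kappa$ and $\bar\rho_{\hat\theta}(u)\le\bar\rho(u)+x$. Hence
$$x\le C\eta\Big(3\sqrt{\kappa\bar\rho(u)}+\sqrt{2\kappa x}+2\eta\Big).$$
Using $C\eta\sqrt{2\kappa x}\le x/2+\kappa C^2\eta^2$, we obtain $x\le6C\eta\sqrt{\kappa\bar\rho(u)}+6\kappa C^2\eta^2$. Since $\epsilon\ge16C\eta$, this proves (2). $\square$

### A.3 Proof of Theorem 2

Take a frame on the full graph with reference $\hat\theta$. Every defect has norm at most $B=M+1$. Put $\bar g=|g|$.

For $\pi\in\Pi$, let $p_\pi(\tau)$ be $\pi(\tau)$ times the total reward of $\tau$, divided by $H$. This is a unit test, and $V^\pi=f_{\theta^*}(p_\pi)$. Apply (4) with $K=4M$, and define
$$\phi_\omega(\pi)=\psi_\omega(p_\pi),\qquad y_\omega=f_{\theta^*}(\omega).$$
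The map $\phi$ depends only on $\hat\theta$.

From now on, weights and likelihoods refer to $\theta^*$. Split each product of $4M$ defects into four blocks $G_1,\dots,G_4$ of $M$ defects each. By (T2), the approximation error is at most a sum of $Mn^{4M}$ numbers of the form
$$X=w_m\prod_{i=1}^4|L_m(G_i)|.$$
Fix one with $X>0$, and let $s_i$ be the node at which $G_i$ starts. By (T1) and (T2),
$$X\le B^{4M}\rho_m(s_i)\qquad(i=2,3,4). \tag{7}$$
In particular, these three reachabilities are positive.

Suppose that $D^v(\hat\theta,\theta^*)\le a_1\sqrt{\bar\rho(v)}+a_0$ at every node $v$. Any product containing a defect vanishes under $\hat\theta$. So (T3) verifies the hypothesis of Lemma 3 for $\theta^*$, with constants $B^Ma_1$ and $B^Ma_0$.

Apply that lemma to $G_1$, with $u=s_2$ and with $\ell$ and $p$ empty. For $i\ge2$, apply it to $G_i$ with $u=s_i$ and $p$ empty, choosing a nonnegative unit test $\ell$ with $w_mL_m(\ell)=\rho_m(s_i)$. With $C=(2B^2)^M$, we obtain
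$$\begin{aligned} w_m|L_m(G_1)|&\le C\big(a_1\lambda_{\theta^*}(s_2)+a_0\big),\\ \rho_m(s_i)\,|L_m(G_i)|&\le C\big(a_1\lambda_{\theta^*}(s_i)+a_0\big)\qquad(i=2,3,4).\end{aligned} \tag{8}$$

By (2) we may take $(a_1,a_0)=(0,\epsilon)$. Let $\rho=\min_{i\ge2}\rho_m(s_i)$. Then (7) and (8) give
$$X\le\min\big\{B^{4M}\rho,\ C^4\epsilon^4/\rho^3\big\}.$$

We may also take $(a_1,a_0)=(\epsilon\sqrt\kappa,\kappa\epsilon^2)$. If $\bar\rho(s_2)\le\epsilon^2$, then (7) gives $X\le B^{4M}\epsilon^2$. Otherwise, the right sides of (8) for $G_1$ and $G_2$ are at most $2C\kappa\epsilon\sqrt{\bar\rho(s_2)}$. Bounding the last two blocks by their norms,
$$X\le B^{2M}\,\frac{4C^2\kappa^2\epsilon^2\,\bar\rho(s_2)}{\rho_m(s_2)}\le4B^{2M}C^2\kappa^3\epsilon^2 .$$
Both $B^{4M}$ and $C$ are $n^{O(M)}$. Summing over all terms proves the theorem. $\square$

### A.4 Proof of Theorem 3

**Lemma 5.** *Suppose that the $j$-th call of the evaluator uses at most $C\varepsilon_j^{-2}$ episodes and has error at most $\varepsilon_j+\xi$ on all of $\Pi_j$. Then Algorithm 2 has regret at most $(32C+4)\sqrt T+2J\xi T$.*

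*Proof.* Let $V_j$ be the best true value in $\Pi_j$. If a policy attaining $V_j$ is eliminated, the policy with the best estimate has true value at least $V_j-2\xi$. Thus $V_{j+1}\ge V_j-2\xi$ in all cases.

Every member of $\Pi_{j+1}$ has value at least
$$V_j-4\varepsilon_j-2\xi\ge V_1-4\varepsilon_j-2j\xi.$$
So an episode in call $j$ costs at most $8\varepsilon_j+2J\xi$, and an episode after the last call costs at most $4\varepsilon_J+2J\xi$. Sum these costs, using $\sqrt T\le2^J\le2\sqrt T$. $\square$

Give each phase of ETL failure probability $\delta/2$. By Theorem 1, the exploration phase costs at most $n^{O(M)}\sqrt T\log(T/\delta)$. It also gives (2) with $\epsilon=n^{9M}T^{-1/4}$. The approximation error $\xi_0$ in Theorem 2 therefore satisfies
$$T\xi_0\le n^{O(M)}\min\big\{\kappa^3\sqrt T,\ \mathcal B_T\big\}.$$

Let $\pi_i$ be the policies selected by the linear evaluator. For $\pi\in\Pi'$, write $\phi(\pi)=\sum_ic_i\phi(\pi_i)$ with $|c_i|\le1$. Then
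$$\Big|V^\pi-\sum_ic_iV^{\pi_i}\Big|\le(d+1)\xi_0 .$$
Estimating each $V^{\pi_i}$ within $\varepsilon/d$ thus gives error at most $\varepsilon+(d+1)\xi_0$. By Hoeffding's inequality, $O(d^3\varepsilon^{-2}\log(4dJ/\delta))$ episodes per call make all these estimates accurate with probability $1-\delta/2$.

Apply Lemma 5 with $\xi=(d+1)\xi_0$ and $d\le n^{4M}$. $\square$

### A.5 Proof of Theorem 4

**Lemma 6.** *Let $M=2$, $\eta\in(0,1]$ and $d=n^2$. There are seminorms $\|\cdot\|_\pi\le d\|\cdot\|_\infty$ on $\mathbb R^d$, determined by $\theta^*$ and $\pi$, with the following property. Every two-context model $\theta$ has a vector $y(\theta)$, with $\|y(\theta)\|_\infty\le10/\eta^2$, such that for every policy $\pi$:*

1. *$D_\pi(\theta,\theta^*)\le\|y(\theta)\|_\pi$;*
2. *if $\mathrm{Hel}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta^*})\le\eta$, then $\|y(\theta)\|_\pi\le104H^2\eta$.*

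*Proof.* All paths start at the root. Starred quantities refer to $\theta^*$ and the others to $\theta$.

Let $\beta(\sigma)$ be the posterior of context 1, and let
$$P(e\mid\sigma)=\beta(\sigma)P_1(e)+(1-\beta(\sigma))P_2(e).$$
We leave the posterior unchanged after an edge of predicted probability zero. With $\Delta(e)=P_1(e)-P_2(e)$, Bayes' rule reads
$$P(e\mid\sigma)\big(\beta(\sigma e)-\beta(\sigma)\big)=\beta(\sigma)\big(1-\beta(\sigma)\big)\Delta(e). \tag{9}$$

*A surrogate posterior.* Fix a path $\sigma$ and an action. In this step, sums and $\ell_1$ norms range over the edges that leave the endpoint of $\sigma$ with that action. Put
$$Z=\|P(\cdot\mid\sigma)-P^*(\cdot\mid\sigma)\|_1.$$
If $\|\Delta\|_1<\eta$, set $Q=0$. Otherwise set $Q=q(1-q)$, where
$$q=\frac1{\|\Delta\|_1}\sum_e\operatorname{sign}\Delta(e)\,\big(P^*(e\mid\sigma)-P_2(e)\big).$$

The number $q$ is affine in $\beta^*(\sigma)$, with coefficients of size at most $2/\eta$. So $Q$ is a polynomial of degree at most two in $\beta^*(\sigma)$. Its coefficients depend only on the two models, the node and the action, and have size at most $10/\eta^2$.

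Replacing $P^*(e\mid\sigma)$ by $P(e\mid\sigma)$ in the definition of $q$ gives $\beta=\beta(\sigma)$. Hence $|q-\beta|\,\|\Delta\|_1\le Z$. Since $|\beta(1-\beta)-q(1-q)|\le|q-\beta|(1+|q-\beta|)$, in both cases
$$|\beta(1-\beta)-Q|\,\|\Delta\|_1\le Z+Z^2/\eta+\eta. \tag{10}$$

On paths with $f^*>0$, define
$$\tilde\beta(\emptyset)=w_1,\qquad\tilde\beta(\sigma e)=\tilde\beta(\sigma)+\frac{Q\,\Delta(e)}{P^*(e\mid\sigma)}.$$
Put $x_1=f^*\tilde\beta$ and $x_2=f^*-x_1$, both zero where $f^*=0$.

*The seminorms.* Define
$$N_t=\sum_{m=1}^2\ \sum_{|\sigma e|=t}\pi(\sigma e)\,\big|x_m(\sigma e)-P_m(e)x_m(\sigma)\big|.$$
Each $x_m$ is a linear combination of $f^*$ and the functions
$$F_{e,i}(\sigma e\sigma')=\frac{f^*(\sigma e\sigma')\,\beta^*(\sigma)^i}{P^*(e\mid\sigma)},\qquad i=0,1,2.$$
Here $F_{e,i}$ is zero on paths that avoid $e$ or have $f^*=0$. None of these functions depends on $\theta$, and each such $F$ satisfies $\sum_{|\tau|=t}\pi(\tau)|F(\tau)|\le1$.

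For each $m$ and $e$, the expression inside the absolute value in $N_t$ is a combination of the numbers $F(\sigma e)$ and $F(\sigma)$. Its coefficients do not depend on $\sigma$ or $\pi$, and have size at most $10/\eta^2$. There are at most $n^2$ such coefficients in total. Collect them in $y(\theta)$, padding with zeros.

As a function of the coefficient vector, $\sum_tN_t$ is a seminorm bounded by $d\|\cdot\|_\infty$. We take it as $\|\cdot\|_\pi$.

*The two bounds.* Let
$$E_t=\sum_{m=1}^2\ \sum_{|\tau|=t}\pi(\tau)\,|x_m(\tau)-w_mL_m(\tau)|.$$
We have $E_0=0$. Since $\sum_e\pi(\sigma e)P_m(e)=\pi(\sigma)$, the triangle inequality gives
$$|E_t-N_t|\le E_{t-1}. \tag{11}$$
As $x_1+x_2=f^*$, it follows that $D_\pi(\theta,\theta^*)\le E_H\le\sum_tN_t$. This proves the first claim.

Now assume the Hellinger bound. Let $Z_t$ be the value of $Z$ at step $t$, and take expectations under $\mathbb P^\pi_{\theta^*}$. Consider the hybrid law that follows $\theta^*$ up to the action at step $t$, and then draws one edge from $P(\cdot\mid\sigma)$. By data processing, both this law and the true law of the first $t$ steps are within Hellinger distance $\eta$ of the law under $\theta$. They are therefore within $2\eta$ of each other, which gives
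$$\mathbb EZ_t^2\le16\eta^2,\qquad\mathbb EZ_t\le4\eta.$$

By (9) and (10), the increments of $\beta$ and $\tilde\beta$ at step $t$ have conditional expected absolute difference at most
$$\sum_e\big|P^*(e\mid\sigma)(\beta(\sigma e)-\beta(\sigma))-Q\Delta(e)\big|\le2Z_t+Z_t^2/\eta+\eta.$$
The right side has expectation at most $25\eta$. Thus $\mathbb E|\beta-\tilde\beta|\le25H\eta$ at every step.

Since $w_1L_1=f_\theta\beta$ and $w_2L_2=f_\theta(1-\beta)$,
$$E_t\le D_\pi(\theta,\theta^*)+2\,\mathbb E|\beta-\tilde\beta|\le52H\eta.$$
By (11), $\sum_tN_t\le104H^2\eta$. $\square$

We now bound the number of iterations of the disagreement evaluator, assuming that its estimates are accurate. Then $\theta^*$ is never discarded. Put $\gamma=104H^2\eta$, so that $\varepsilon/2=2d\gamma$.

Let $\pi_i$ be the policy played in iteration $i$. One of the two disagreeing models, say $\theta_i$, has $D_{\pi_i}(\theta_i,\theta^*)>\varepsilon/2$. This model survived all earlier iterations. By Lemma 6, the vector $y_i=y(\theta_i)$ satisfies
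$$\|y_i\|_{\pi_i}>2d\gamma,\qquad\|y_i\|_{\pi_k}\le\gamma\quad(k<i).$$

Consider the symmetric convex bodies
$$K_i=\big\{y:\ \|y\|_\infty\le10/\eta^2,\ \ \|y\|_{\pi_k}\le\gamma\text{ for all }k\le i\big\}.$$
Choose a linear functional $\mu$ with $|\mu|\le\|\cdot\|_{\pi_i}$ and $\mu(y_i)=\|y_i\|_{\pi_i}$. Let $\Sigma$ be the $(d-1)$-dimensional volume of $K_{i-1}\cap\ker\mu$, divided by the Euclidean norm of $\mu$.

By Brunn's theorem, the central section is the largest of the parallel sections. Since $K_i\subseteq K_{i-1}\cap\{|\mu|\le\gamma\}$, we get $\mathrm{vol}(K_i)\le2\gamma\Sigma$. On the other hand, $K_{i-1}$ contains the double cone over that section with vertices $\pm y_i$. Hence
$$\mathrm{vol}(K_{i-1})\ge2\mu(y_i)\Sigma/d>4\gamma\Sigma.$$

Each iteration therefore halves the volume. Every $K_i$ contains the cube of half-side $\gamma/d$, so there are $O(d\log(n/\varepsilon))$ iterations. When the evaluator stops, every surviving model is within $\varepsilon$ of $\theta^*$ under every policy in $\Pi'$. Its value estimates thus have error at most $\varepsilon$.

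Cap each call at this number of iterations, and divide $\delta$ among all estimates in the $J$ calls. By Fact 2, call $j$ uses $n^{O(1)}\varepsilon_j^{-2}\log^2(T/\delta)$ episodes. Lemma 5 with $\xi=0$ completes the proof. $\square$
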